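# Safety-Critical Output-Feedback Control of Linear Mobile Robots up to the Exact Speed Limit of Finite-Range Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how fast a robot with a finite-range obstacle sensor can safely follow a velocity command. The robot is a controllable, observable, translation-invariant linear system with unmeasured internal states and no prescribed input bound. Wu et al. recently proved safety for minimum-phase, decouplable robots of this class among separated convex obstacles. We make two contributions. First, we remove these conditions. Given enough initial clearance, a finite-dimensional, locally Lipschitz output-feedback controller keeps a distance $D$ from any stationary closed obstacle set, for all commands within a prescribed bound. It also tracks a slowly varying command $v$ whenever the measured clearance exceeds $D+S(v)$ by a design margin, where the stopping distance $S(v)$ is the value of a finite-dimensional convex program. Second, we show that the resulting cruising speed is optimal. With sensing range $D_B$, no causal controller that is safe for all closed obstacle sets, with bounded internal state and input, can cruise at $v$ if $S(v)>D_B-D$. In particular, a speed limit exists if and only if the robot has a positive real invariant zero.

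## I. Introduction

A mobile robot that takes velocity commands from an operator or a planner must often rely on an onboard range sensor to avoid obstacles. Its controller has to keep a prescribed distance from the obstacles and to follow the command whenever possible. Standing still meets the first requirement, so a safety guarantee is most useful together with a guarantee on the second.

The main difficulty comes from the internal dynamics. A wheeled balancing robot, for instance, must drive forward in order to brake, however strong its motor is. Enforcing a position constraint directly can then destabilize the internal state, and the sensing range limits the room in which braking can be planned.

Control barrier functions turn safety constraints into quadratic programs (QPs) [2]. On this basis, Wu, Liu, Ding, Li, Chai, and Jiang [1] construct a Lipschitz QP controller from set-valued range measurements and combine it with an observer. Their main theorem [1, Theorem 1] establishes safety when the robot is minimum phase, its decoupling matrix has full row rank, and the obstacles are finitely many convex sets more than $2D$ apart. It does not quantify how closely the command is followed. Minimum-phase conditions also appear in other recent work on barrier-based filters and governors [3], [4].

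Reference governors offer another route: they slow down a reference according to a predicted safety margin [5]. They have been developed for navigation and path following in [6]–[9], including unknown environments with general obstacles. These designs use state feedback and give sufficient conditions for safety. Relations between speed and sensing range that result from limited actuation or latency are derived in [10], [11].

Limitations due to unstable zeros are classical. Recoverable regions under known constraints are studied in [12], and minimal overshoot is characterized by duality in [13]. Real unstable zeros are the obstruction to a nonnegative closed-loop impulse response [14]. For the inverted pendulum, the least stopping distance is given by the capture point [15]. Our governor follows the principle of [5], [8], and our duality argument is in the spirit of [13].

In this paper, we keep the robot model and the sensor of [1] and improve its main theorem in two ways.

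- *Safety and tracking without structural conditions.* Theorem 1 needs no minimum-phase or decoupling condition, and it allows any stationary closed obstacle set. It adds a tracking guarantee whenever the measured clearance exceeds $D+S(v_c)$ by a design margin. Tracking requires a slowly varying command $v_c$ in general. For minimum-phase robots, any bound on the command rate can be accommodated.
- *The exact speed limit.* Theorem 2 is a matching converse for all causal controllers that are safe for closed obstacle sets, even those with full state information and unlimited memory. The supremum of safe cruising speeds in a unit direction $l$ is $(D_B-D)/S(l)$. It is finite in some direction exactly when there is a positive real zero.

To our knowledge, this limit has not been determined before. Approaching it may require braking through space that has left the sensor's view, and we show that a finite-dimensional filter can remember enough of that space. Our controller is different from the QP of [1]: it scales the command and leaves steering to the command source.

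*Notations:* We write $|\cdot|$ for Euclidean and induced norms, $[a]^+=\max\{a,0\}$, $\partial=\mathrm d/\mathrm dt$, and $C^\dagger=C^T(CC^T)^{-1}$. Vertical stacking is denoted by $[X;U]$, and the essential supremum of $|v|$ on $I$ by $\|v\|_I$. Integrals without limits are over $(0,\infty)$. The space $C_c^\infty$ consists of smooth functions with compact support in $(0,\infty)$.

## II. Problem Formulation

*Obstacles:* The obstacle set $\mathcal O\subset\mathbb R^{n_y}$ is closed, stationary, and unknown. Let $d(y)=\operatorname{dist}(y,\mathcal O)$, with $d=\infty$ if $\mathcal O=\emptyset$.

*Mobile robot model:* The robot is described by
$$\dot x=Ax+Bu,\qquad y=Cx,\tag{1}$$
with $x\in\mathbb R^{n_x}$, $u\in\mathbb R^{n_u}$, and position $y\in\mathbb R^{n_y}$. The internal state $\eta=x-C^\dagger y$ is not measured.

*Control objective:* For a given $D>0$, we require bounded $\eta$ and $u$, and
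$$d(y(t))\ge D\quad\text{for all }t\ge0.\tag{2}$$
Subject to this, $\dot y$ should follow a command $v_c$.

*Control system setup:* The controller receives $y$, $v_c$, and the scan $\mathcal M(y)=\{[l;r(y,l)]:|l|=1\}$, where
$$r(y,l)=\min\bigl(\{s\ge0:y+sl\in\mathcal O\}\cup\{D_B\}\bigr)$$
and $D_B>D$. A nearest obstacle point is never occluded, so the smallest reading is the $1$-Lipschitz function
$$\underline r(y)=\min\{d(y),D_B\}.\tag{3}$$

**Assumption 1.** $(A,B)$ is controllable, $(A,C)$ is observable, $C$ has full row rank, and $AC^T=0$.

**Assumption 2.** The command $v_c$ is measurable and takes values in $\mathbb B=\{v:|v|\le\bar v_c\}$ for a given $\bar v_c>0$.

The *zeros* of the robot are the $s\in\mathbb C$ at which
$$P(s)=\begin{bmatrix}sI-A&-B\\C&0\end{bmatrix}$$
does not have full row rank. The robot is *minimum phase* if all its zeros have negative real parts.

**Remark 1.** Assumption 1 is [1, Assumption 2]. The condition $AC^T=0$ expresses invariance under translations of the position. No other condition of [1] on the robot is imposed.

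## III. Safety-Critical Controller Design

The controller generates a reference trajectory that always contains a braking plan, and it advances the reference only while that plan lies in space known to be free. The propositions of this section are proved in the Appendix.

### A. Zeros and the Stopping Distance

**Proposition 1.** Under Assumption 1, there are real polynomial matrices $X,U,Z$, with $Z$ square, that have the following properties.

(a) The zeros of the robot are the roots of $\det Z$, and
$$(sI-A)X=BU,\quad CX=Z,\quad X(0)=C^\dagger,\quad U(0)=0.\tag{4}$$

(b) The space $\mathcal W$ of real solutions of $Z^T(-\partial)w=0$ with $w(t)\to0$ as $t\to\infty$ is finite-dimensional and depends only on $(A,B,C)$. Its elements are sums of polynomial multiples of $e^{-zt}$, over zeros $z$ with $\operatorname{Re}z>0$.

(c) For each $w\in\mathcal W$ there is a vector $\psi_w$ such that every trajectory of (1) with bounded $\eta$ and $u$ satisfies
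$$\int w(\theta)^T\bigl(y(t+\theta)-y(t)\bigr)\,\mathrm d\theta=\psi_w^T\eta(t),\qquad t\ge0.\tag{5}$$

By (5), the present internal state fixes certain weighted integrals of the future displacement. We define the *stopping distance* at velocity $v$ by
$$S(v)=\max\Bigl\{\int\theta\,v^Tw(\theta)\,\mathrm d\theta:\ w\in\mathcal W,\ \ v^Tw\ge0\text{ on }[0,\infty),\ \ \int|w|\le1\Bigr\}.\tag{6}$$
The feasible set is compact and convex and contains $0$. The sign constraint reflects the robot's freedom to back up along its own track.

**Proposition 2.** Under Assumption 1, the following hold.

(a) $S$ is nonnegative and upper semicontinuous, and $S(cv)=|c|S(v)$ for real $c$.

(b) If $z>0$ is a zero and $\omega$ is a real unit vector with $\omega^TZ(z)=0$, then $ze^{-zt}\omega\in\mathcal W$ and $S(v)\ge|\omega^Tv|/z$. Equality holds if $z$ is simple and is the only zero with positive real part.

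(c) $S\equiv0$ if and only if there is no zero in $(0,\infty)$.

### B. Reference Generation

Let $\sigma\in[0,1]$ be a gate variable that scales the command. Consider the reference generator
$$\begin{aligned}
\dot q&=\sigma v_c,& q(0)&=y(0),\\
\dot\zeta&=F\zeta+\sigma G(v_c),&\zeta(0)&=0,\\
x_*&=C^\dagger q+X_f\zeta,& u_*&=U_f\zeta,
\end{aligned}\tag{7}$$
where $F$ is Hurwitz and $G$ is Lipschitz on $\mathbb B$. Put $C_f=CX_f$ and $y_*=Cx_*$. If $\sigma$ were set to zero now, the reference position after a time $\theta$ would be
$$\hat y(\theta)=q+C_fe^{F\theta}\zeta.\tag{8}$$
In steady motion with $\sigma=1$ and $v_c=v$, we have $\zeta=-F^{-1}G(v)$. The braking displacement $\hat y(\theta)-y_*$ is then
$$R(\theta,v)=-\int_0^\theta C_fe^{Ft}G(v)\,\mathrm dt.\tag{9}$$

**Proposition 3.** Under Assumption 1, let $\beta:\mathbb B\to\mathbb R$ be continuous with $\beta>S$. There is a generator (7) with the following properties.

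(a) Its solutions satisfy $\dot x_*=Ax_*+Bu_*$.

(b) For some $\bar\tau>0$ and all sufficiently small $\delta>0$,
$$\min_{0\le\tau\le\bar\tau}|R(\theta,v)+\tau v|\le\beta(v)-4\delta\qquad\text{for all }\theta\ge0,\ v\in\mathbb B.\tag{10}$$

If the robot is minimum phase, then for every $\gamma>0$ there is also a generator with property (a), with $G(v)=G_1v$ for a matrix $G_1$, and with
$$\int|C_fe^{Ft}G_1|\,\mathrm dt\le\gamma.\tag{11}$$

Property (10) says that the braking plan stays within $\beta(v)$ of the track covered in the last $\bar\tau$ time units.

### C. Output Feedback and Free-Space Memory

The robot follows the reference through
$$\dot{\hat x}=A\hat x+Bu+L(y-C\hat x),\qquad u=u_*+K(\hat x-x_*),\tag{12}$$
where $A+BK$ and $A-LC$ are Hurwitz.

Free space is remembered as a chain of balls with centers $y_i$ and squared radii $p_i$. Set $y_0=y$ and $p_0=\underline r(y)^2$. For a rate $a>0$ and $i=1,\dots,n$, let
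$$\begin{aligned}
\dot y_i&=a(y_{i-1}-y_i),&y_i(0)&=y(0),\\
\dot p_i&=a\bigl(p_{i-1}-p_i-|y_{i-1}-y_i|^2\bigr),&p_i(0)&=0.
\end{aligned}\tag{13}$$

**Proposition 4.** If $p_0\le d(y_0)^2$ at all times, then $p_i\le d(y_i)^2$ for all $i$ at all times.

With the enlarged safety distance $D_s=D+\delta$, define the measured margin of the braking plan by
$$m=\inf_{\theta\ge0}\ \max_{0\le i\le n}\Bigl(\sqrt{\max\{p_i,D^2\}}-|\hat y(\theta)-y_i|\Bigr)-D_s.\tag{14}$$
The gate closes quickly and opens slowly:
$$\dot\sigma=\min\Bigl\{\epsilon,\ \kappa\bigl(\min\{1,[m]^+/\delta\}-\sigma\bigr)\Bigr\},\qquad\sigma(0)=0.\tag{15}$$

### D. Synthesis for Closed-Loop Safety and Tracking

Given the generator and the constants $\delta,\bar\tau$ of Proposition 3, put
$$\Lambda=\sup_{\theta\ge0,\,v\in\mathbb B}|v+C_fe^{F\theta}G(v)|.$$
We choose the remaining parameters so that
$$\kappa\delta\ge4\Lambda,\qquad0<\epsilon\le\kappa,\tag{16}$$
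$$n=\lceil a\bar\tau\rceil,\qquad\frac{\bar v_c}{a}+\frac{n\bar v_c^2}{2Da^2}\le\delta.\tag{17}$$
Condition (17) holds for large $a$. The value of $\epsilon$ is fixed in the proof below.

**Theorem 1.** Consider the robot (1) under Assumption 1. Let $\bar v_c>0$, and let $\beta:\mathbb B\to\mathbb R$ be continuous with $\beta>S$. There is a controller of the form (7), (12)–(15), with $D_s-D>0$ as small as desired, and there are constants $\bar v_c^d,\gamma,c_2>0$, with the following property.

For every $c_0>0$ there exist $c_D\ge0$ and $c_1>0$, with $c_D=0$ for small $c_0$, such that (a) and (b) hold for every closed set $\mathcal O$, every command satisfying Assumption 2, and all initial states with
$$d(y(0))\ge D_s+c_D,\qquad|\eta(0)|+|x(0)-\hat x(0)|\le c_0.\tag{18}$$

(a) *Safety.* The closed loop has a unique solution on $[0,\infty)$, the signals $\eta$ and $u$ are bounded, and (2) holds.

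(b) *Tracking.* Let $I=[t_1,t_2)$, with $t_2\le\infty$, be an interval on which $v_c$ is Lipschitz with $|\dot v_c|\le\bar v_c^d$ and
$$\min\{d(y),D_B\}\ge D+\beta(v_c).\tag{19}$$
Then
$$|\dot y(t)-v_c(t)|\le c_1e^{-c_2(t-t_1)}+\gamma\|\dot v_c\|_{[t_1,t]},\qquad t\in I.\tag{20}$$

If the robot is minimum phase, then $\beta$ may be any positive continuous function, and $\bar v_c^d,\gamma>0$ may be prescribed arbitrarily.

**Proof.**

*1) Existence and boundedness.* The margin (14) is an infimum of maxima of uniformly Lipschitz functions of the state. Hence the closed-loop vector field is locally Lipschitz in the state and measurable in time. Equation (15) keeps $\sigma$ in $[0,1]$, with $-\kappa\le\dot\sigma\le\epsilon$. Thus $\zeta$, $\dot\zeta$, and $\dot q$ are bounded uniformly over all solutions.

By Proposition 3(a), the errors satisfy
$$\partial(x-x_*)=(A+BK)(x-x_*)-BK(x-\hat x),\qquad\partial(x-\hat x)=(A-LC)(x-\hat x),$$
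and $x(0)-x_*(0)=\eta(0)$. Therefore, for constants $M,\mu>0$ that depend only on $A,B,C,K,L$,
$$|x-x_*|+|x-\hat x|+|y-y_*|+|\dot y-\dot y_*|\le Mc_0e^{-\mu t}.\tag{21}$$
The equations (13) form a cascade of linear systems with locally bounded inputs. So no state escapes in finite time, and $\eta$ and $u$ are bounded.

*2) Safety.* We may assume $\mathcal O\ne\emptyset$. Write $\hat y(t,\theta)$ for (8) at time $t$, and define the true margin
$$h(t)=\inf_{\theta\ge0}d(\hat y(t,\theta))-D_s.$$
Suppose $m>0$. For each $\theta$, a maximizing index in (14) has $p_i>D^2$. Proposition 4 then gives $d(\hat y(\theta))\ge\sqrt{p_i}-|\hat y(\theta)-y_i|\ge m+D_s$. In all cases, therefore, $[m]^+\le[h]^+$.

For $t'\ge t$, equation (7) gives
$$\hat y(t',\theta)=\hat y(t,\theta+t'-t)+\int_t^{t'}\sigma(\tau)\bigl(v_c(\tau)+C_fe^{F(\theta+t'-\tau)}G(v_c(\tau))\bigr)\mathrm d\tau.$$
Since $d$ is $1$-Lipschitz, the locally Lipschitz function $h$ satisfies $\dot h\ge-\Lambda\sigma$ almost everywhere.

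Let $h_1=2h-\delta\sigma$, so that $2[h]^+\le[h_1]^++\delta\sigma$. By (15) and (16),
$$\dot h_1\ge-2\Lambda\sigma-\kappa[h]^++\kappa\delta\sigma\ge-\frac\kappa2[h_1]^++\Bigl(\frac{\kappa\delta}2-2\Lambda\Bigr)\sigma\ge-\frac\kappa2[h_1]^+.$$
As $h_1(0)=2(d(y(0))-D_s)\ge0$, both $h_1$ and $h$ remain nonnegative. Also $h(t)\ge c_D-\Lambda t$. Hence
$$d(y_*(t))\ge D_s+[c_D-\Lambda t]^+.$$
If $Mc_0\le\delta$, take $c_D=0$. Otherwise put $\bar t=\mu^{-1}\ln(Mc_0/\delta)$ and take $c_D=Mc_0+\Lambda\bar t$. Considering $t\le\bar t$ and $t\ge\bar t$ separately in the second case, we obtain
$$d(y_*(t))-Mc_0e^{-\mu t}\ge D_s-\delta.\tag{22}$$
Together with (21), this proves (2).

*3) Tracking.*

*3.1) Nearly steady motion has margin above $\delta$.* We claim that there are $T,\nu>0$, independent of $c_0$ and $\epsilon$, and a time $t_0=t_0(c_0)$, with the following property. If $t\ge t_0+T$, and if (19) and
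$$|\sigma(\cdot)-\sigma(t)|\le\nu,\qquad|v_c(\cdot)-v_c(t)|\le\nu\tag{23}$$
hold on $[t-T,t]$, then $m(t)>\delta$.

Put $\Delta_i=y_{i-1}-y_i$. Then $\dot\Delta_1=\dot y-a\Delta_1$ and $\dot\Delta_i=a(\Delta_{i-1}-\Delta_i)$ for $i\ge2$, where
$$\dot y=\sigma v_c+C_f\dot\zeta+(\dot y-\dot y_*).\tag{24}$$
Thus $(\zeta,\Delta_1,\dots,\Delta_n)$ obeys a Hurwitz linear system driven by $\sigma v_c$, $\sigma G(v_c)$, and $\dot y-\dot y_*$. Likewise, $(p_1,\dots,p_n)$ obeys a Hurwitz linear system driven by $p_0\in[0,D_B^2]$ and the $|\Delta_i|^2$. By (21), there is a time $t_0$, depending only on $c_0$ and $\nu$, after which these states obey a fixed bound and $|y-y_*|+|\dot y-\dot y_*|\le\nu$.

Write $v=v_c(t)$ and $\bar\sigma=\sigma(t)$. Let $o(1)$ denote quantities that tend to zero as $T\to\infty$ and $\nu\to0$, uniformly over all solutions and times under consideration. Comparing the first linear system with its equilibrium for constant inputs, by variation of constants, gives
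$$\zeta=-\bar\sigma F^{-1}G(v)+o(1),\qquad\Delta_i=\bar\sigma v/a+o(1)\qquad\text{on }[t-T/2,t].$$
On this interval $p_0\ge(D+\beta(v))^2-o(1)$, by (19) and the uniform continuity of $\beta$. Applying the scalar comparison principle successively to $p_1,\dots,p_n$ yields
$$p_i(t)\ge(D+\beta(v))^2-n\bar v_c^2/a^2-o(1).$$
The map $p\mapsto\sqrt{\max\{p,D^2\}}$ is nondecreasing with Lipschitz constant $1/(2D)$, so
$$\sqrt{\max\{p_i(t),D^2\}}\ge D+\beta(v)-\frac{n\bar v_c^2}{2Da^2}-o(1).\tag{25}$$
Moreover, uniformly in $\theta$,
$$\hat y(\theta)-y_i=C_f(e^{F\theta}-I)\zeta+(y_*-y)+\sum_{j=1}^i\Delta_j=\bar\sigma\Bigl(R(\theta,v)+\frac ia v\Bigr)+o(1).$$
Given $\theta$, take a minimizer $\tau$ in (10) and an index $i\le n$ with $|i/a-\tau|\le1/a$. Then
$$|\hat y(\theta)-y_i|\le\beta(v)-4\delta+\bar v_c/a+o(1).$$
With (25) and (17), this gives $m(t)\ge2\delta-o(1)$ and proves the claim.

*3.2) The gate opens after a bounded delay.* Set
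$$\epsilon=\bar v_c^d=\min\{\kappa,\nu/(3T)\},\qquad k=\lceil3/\nu\rceil,\qquad t_1'=\max\{t_1,t_0\}.$$
The error $|\dot y-v_c|$ is bounded in terms of $c_0$. So if $t_2\le t_1'+kT$, then (20) holds for large $c_1$. Assume $t_2>t_1'+kT$.

The function $\epsilon-\dot\sigma$ dominates $[-\dot\sigma]^+$, and its integral over $[t_1',t_1'+kT]$ is at most $k\epsilon T+1$. Hence one of the $k$ consecutive windows of length $T$, say $[t_*-T,t_*]$, satisfies
$$\int_{t_*-T}^{t_*}[-\dot\sigma]^+\,\mathrm dt\le\epsilon T+\frac1k\le\frac{2\nu}3.$$
Let $t\in[t_*,t_2)$, and suppose $m\ge\delta$ on $[t_*,t)$, which is vacuous for $t=t_*$. Then $\sigma$ is nondecreasing on $[t_*,t]$, so its total variation on $[t-T,t]$ is at most $2\nu/3+\epsilon T\le\nu$. The variation of $v_c$ there is at most $\bar v_c^dT\le\nu$. Step 3.1 gives $m(t)>\delta$. By continuity of $m$, it follows that $m>\delta$ on all of $[t_*,t_2)$.

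*3.3) The tracking bound.* On $[t_*,t_2)$, equation (15) gives $\epsilon(1-\sigma)\le\dot\sigma\le\kappa(1-\sigma)$. Since $t_*-t_1$ is bounded in terms of $c_0$,
$$(1-\sigma)+|\dot\sigma|\le c'e^{-\epsilon(t-t_1)}\quad\text{on }I,$$
for a constant $c'$ depending on $c_0$. By (24) and (7), almost everywhere on $I$,
$$\dot y-v_c=(\dot y-\dot y_*)-(1-\sigma)v_c+C_f\dot\zeta,\qquad\ddot\zeta=F\dot\zeta+\dot\sigma G(v_c)+\sigma\,\partial\bigl(G(v_c)\bigr).$$
Variation of constants for $\dot\zeta$ now proves (20) with $\gamma=L_G\int|C_fe^{Ft}|\mathrm dt$, where $L_G$ is a Lipschitz constant of $G$. Any $c_2>0$ smaller than $\mu$, $\epsilon$, and the decay rate of $e^{Ft}$ will do.

*4) Minimum-phase robots.* Here $S\equiv0$. Choose $\delta\le\min\beta/4$, and decrease the prescribed $\gamma$ if necessary so that $2\gamma\bar v_c\le\delta$. Use the generator satisfying (11), any $a$ and $n$, and any $\kappa,\epsilon$ satisfying (16). Steps 1 and 2 are unchanged.

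By (11), $|C_fe^{F\theta}\zeta|\le\gamma\bar v_c$, so $|\hat y(\theta)-y_*|\le\delta$ for all $\theta$. Under (19), the index $i=0$ in (14) gives $m\ge2\delta-|y-y_*|$. Thus $m\ge\delta$ on $I$ as soon as $Mc_0e^{-\mu t}\le\delta$, whatever the size of $\dot v_c$. Step 3.3 applies, and the gain from $\dot v_c$ is at most $\gamma$ by (11). ∎

**Remark 2.** Theorem 1(a) gives the safety conclusion of [1, Theorem 1] under initial conditions of the same form, with a controller that does not depend on $c_0$. Since it holds for every measurable command in $\mathbb B$, the command may come from a planner or a steering filter that has no safety guarantee of its own.

## IV. Optimality of the Cruising Speed

Fix an initial state and a command. A *causal controller* is any rule that assigns one trajectory of (1) to each obstacle set, subject to the following condition. If $\mathcal O$ and $\mathcal O'$ return the same scans on $[0,t]$ along the trajectory assigned to $\mathcal O$, then the two assigned state trajectories agree on $[0,t]$. Such a rule may use the full state and all past scans.

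The controller is *safe* for a class of obstacle sets if there is $c\ge0$ such that (2) holds, with bounded $\eta$ and $u$, for $\mathcal O=\emptyset$ and for every $\mathcal O$ in the class with $d(y(0))\ge D_B+c$. The bounds may depend on $\mathcal O$. Let $y^\circ$ be the position trajectory for $\mathcal O=\emptyset$. The controller *cruises at $v$* if $y^\circ(t)-tv$ converges as $t\to\infty$.

**Theorem 2.** Consider the robot (1) under Assumption 1, with any causal controller.

(a) If the controller is safe for closed sets and cruises at $v$, then $S(v)\le D_B-D$.

(b) Suppose $f(\cdot)l\in\mathcal W$, where $|l|=1$, $f\ge0$, and $\int f=1$. If the controller is safe merely for closed half-spaces, then
$$\liminf_{t\to\infty}l^T\dot y^\circ(t)\le\frac{D_B-D}{\int\theta f(\theta)\,\mathrm d\theta}.$$

**Proof.**

*1) An obstacle that has not yet been seen.* Let $\mathcal K_t$ be the convex hull of $y^\circ([0,t])$ and the closed ball of radius $c$ about $y(0)$. Define
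$$H_t(l)=\max_{o\in\mathcal K_t}l^T(o-y^\circ(t))\ge0.$$
Let $\mathcal O$ be a member of the relevant class at distance at least $D_B$ from $\mathcal K_t$, and let $y$ be the corresponding trajectory. Then $d(y(0))\ge D_B+c$, so safety applies. All readings along $y^\circ$ up to time $t$ equal $D_B$, so the two trajectories have the same state at time $t$. By (5), for every $w\in\mathcal W$,
$$\int w(\theta)^T\bigl(y^\circ(t+\theta)-y^\circ(t)\bigr)\mathrm d\theta=\int w(\theta)^T\bigl(y(t+\theta)-y^\circ(t)\bigr)\mathrm d\theta.\tag{26}$$

*2) Proof of (a).* Assume $S(v)>0$, and let $w$ attain (6). The function $v^Tw$ is analytic, nonnegative, and not identically zero, so it is positive almost everywhere.

Take $\mathcal O=\{o:\operatorname{dist}(o,\mathcal K_t)\ge D_B\}$. A point at distance more than $D_B-D$ from the convex set $\mathcal K_t$ is at distance less than $D$ from $\mathcal O$, as one sees by moving along the outward normal. Hence $y$ stays within $D_B-D$ of $\mathcal K_t$, and (26) gives
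$$\int w(\theta)^T\bigl(y^\circ(t+\theta)-y^\circ(t)\bigr)\mathrm d\theta\le\int H_t(w(\theta))\,\mathrm d\theta+D_B-D.\tag{27}$$
Write $y^\circ(t)=y_\infty+tv+e(t)$, where $e$ is bounded and tends to zero. The left side of (27) tends to $S(v)$ as $t\to\infty$. For $0\le\tau\le t$,
$$l^T\bigl(y^\circ(\tau)-y^\circ(t)\bigr)=-(t-\tau)\,l^Tv+l^T\bigl(e(\tau)-e(t)\bigr),$$
and the initial ball adds at most $c|l|$ to the value at $\tau=0$. Thus $H_t(l)\le(2\sup|e|+c)|l|$ whenever $l^Tv\ge0$.

If $l^Tv>0$, the contributions of the ball and of $\tau\le t/2$ are negative for large $t$. Those of $\tau\ge t/2$ are at most $2|l|\sup_{\tau\ge t/2}|e(\tau)|$. Hence $H_t(l)\to0$. Dominated convergence in (27) proves (a).

*3) Proof of (b).* Suppose $l^T\dot y^\circ\ge\alpha>0$ for all large times. Then $H_t(l)=0$ for large $t$, so Step 1 applies to the half-space $\mathcal O=\{o:l^T(o-y^\circ(t))\ge D_B\}$. Safety gives $l^T(y(t+\theta)-y^\circ(t))\le D_B-D$. With $w=fl$, equation (26) yields $\alpha\int\theta f(\theta)\mathrm d\theta\le D_B-D$. ∎

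**Corollary 1.** Let Assumption 1 hold.

(a) For every compact set $\mathcal V\subset\{v:S(v)<D_B-D\}$, a single controller from Theorem 1 is safe for closed sets and cruises at each constant command in $\mathcal V$. Over all causal controllers safe for closed sets, the supremum of cruising speeds in a unit direction $l$ is
$$\frac{D_B-D}{S(l)}\in(0,\infty].$$

(b) Every velocity is the cruising velocity of some safe controller if and only if the robot has no positive real zero. This equivalence holds both for closed obstacle sets and for the separated convex obstacles of [1].

**Proof.** Take $\mathbb B\supset\mathcal V$. By upper semicontinuity, the continuous functions
$$\beta_j(v)=\frac1j+\max_{v'\in\mathbb B}\bigl(S(v')-j|v-v'|\bigr)$$
exceed $S$ and decrease pointwise to $S$. By compactness, $\beta_j<D_B-D$ on $\mathcal V$ for some $j$. Apply Theorem 1 with this $\beta_j$. For $\mathcal O=\emptyset$ and $v_c\equiv v\in\mathcal V$, condition (19) always holds. Then $\dot y-v$ decays exponentially, and $y-tv$ converges. Theorem 2(a) and the homogeneity of $S$ complete the proof of (a).

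If there is no positive real zero, then $S\equiv0$ and (a) applies to every velocity. If $z>0$ is a zero, Theorem 2(b) with $f=ze^{-zt}$ and $l=\omega$ excludes every $v$ with $\omega^Tv>z(D_B-D)$. This uses only a single convex obstacle. ∎

**Remark 3.** The bound concerns steady cruising and makes no claim about the average speed of oscillatory motion. The boundary case $S(v)=D_B-D$ is not decided. Approaching the limit may require large inputs and slow acceleration.

## V. Robustness Under External Disturbances and Measurement Errors

Suppose that $\dot x=Ax+Bu+\delta_x$, and that the controller receives $\bar y=y+\delta_y$ and $\bar r=\underline r(y)+\delta_m$. The perturbations are measurable functions of time with known bounds $\bar\delta_x,\bar\delta_y,\bar\delta_m$, which need not be small. Replace $y$ by $\bar y$ throughout the controller, and set
$$p_0=\bigl([\bar r-\bar\delta_m-\bar\delta_y]^+\bigr)^2,\qquad D_s=D+\delta+M'(\bar\delta_x+\bar\delta_y).$$

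**Theorem 3.** There is $M'>0$, depending only on $A,B,C,K,L$, such that Theorem 1(a) holds for the modified controller, with $c_D+\bar\delta_y$ in place of $c_D$ in (18).

**Proof.** The Hurwitz error system of Step 1 acquires the inputs $\delta_x$ and $L\delta_y$ and the initial offset $-C^\dagger\delta_y(0)$. Existence and boundedness follow as before, and for a suitable $M'$,
$$|y-y_*|\le Mc_0e^{-\mu t}+M'(\bar\delta_x+\bar\delta_y).$$
We have $p_0\le d(\bar y)^2$ and $d(q(0))\ge D_s+c_D$. Thus Proposition 4 and the derivation of (22) remain valid with the new $D_s$. Combining (22) with the error bound gives (2). ∎

Theorem 3 asserts safety only. Moving obstacles, which are treated in [1, Theorem 2], are not covered here.

## VI. Examples

### A. A Balancing Robot

Consider the linearized cart and pendulum
$$m_1\ddot y=u-m_2g\vartheta,\qquad\ell\ddot\vartheta=g\vartheta-\ddot y,$$
with positive parameters and state $[y;\dot y;\vartheta;\dot\vartheta]$. Its transfer function is
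$$\frac{g-\ell s^2}{s^2\bigl((m_1+m_2)g-m_1\ell s^2\bigr)}.$$
There is no cancellation and the dynamics do not depend on $y$, so Assumption 1 holds. The zero $\sqrt{g/\ell}$ places this robot outside [1, Theorem 1]. Proposition 2(b) gives $S(v)=|v|\sqrt{\ell/g}$, which is the capture-point distance [15]. The supremum of safe cruising speeds is therefore exactly $(D_B-D)\sqrt{g/\ell}$.

### B. Robots with Identical Axes

Suppose the robot consists of identical uncoupled axes, and let $v=|v|l\ne0$. Replacing $w$ by $ll^Tw$ preserves feasibility and the objective in (6). If $S(v)>0$, the maximum is thus attained by a function $f(\cdot)l$ as in Theorem 2(b). So the limit in Corollary 1(a) is also exact for the convex obstacles of [1].

If each axis has numerator $1-s+s^2$, then $S\equiv0$. This robot has no speed limit, although its zeros are unstable.

Suppose instead that the only zero of each axis with positive real part is a real $z$ of multiplicity $k$. Then $f(t)=Q(zt)e^{-zt}$, where $Q$ is a polynomial of degree less than $k$ that is nonnegative on $[0,\infty)$. Maximizing the mean of $f$ is a classical extremal problem [17, Section 7.72].

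For $k=2j-1$, the $j$-point Gauss–Laguerre rule integrates $Q$ and $tQ$ exactly, with positive weights. For $k=2j$, the Gauss–Radau rule with the node $0$ and $j$ further nodes does so. The ratio $\int tQe^{-t}/\int Qe^{-t}$ is therefore at most the largest node. Equality holds when $Q$ vanishes at the other nodes, doubly at the positive ones. Hence
$$S(v)=\lambda_k|v|/z,$$
where $\lambda_k$ is the largest root of the Laguerre polynomial $L_j^{(0)}$ for $k=2j-1$, and of $L_j^{(1)}$ for $k=2j$. The first four values are $1$, $2$, $2+\sqrt2$, and $3+\sqrt3$.

## VII. Conclusions

For the linear robots of Assumption 1 among stationary closed obstacles, safe output-feedback control needs no minimum-phase, decoupling, convexity, or separation condition. The zeros determine the attainable cruising speed through (6), and a finite-dimensional controller approaches the limit that binds all safe causal controllers. The exact limit under actuator bounds, and for coupled robots among convex obstacles only, is left for future work.

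## Appendix: Proof of the Propositions

### A. Proof of Proposition 1

*(a)* Suppose $[\psi;\omega]^TP(0)=0$, that is, $\psi^TA=\omega^TC$ and $\psi^TB=0$. Multiplying the first equation by $C^T$ gives $\omega=0$, and controllability then gives $\psi=0$. So $P(0)$ has full row rank.

By controllability, unimodular column operations reduce $[sI-A,\,-B]$ to $[I,\,0]$ [16, Section 6.3]. Column reduction of the remaining block then gives a unimodular $V$ with
$$P(s)V(s)=\begin{bmatrix}I&0&0\\Y(s)&Z(s)&0\end{bmatrix},\tag{28}$$
where $Z$ is square, $Z(0)$ is invertible, and the last block column may be absent. Rescale the second block column so that $Z(0)=I$.

Since $P(0)[C^\dagger;0]=[0;I]$, we have $[C^\dagger;0]=V(0)[0;I;Q]$ for a constant matrix $Q$. Add the third block column of $V$, multiplied by $Q$, to the second. This leaves (28) unchanged. The new second block column $[X;U]$ satisfies (4), and (28) identifies the zeros.

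*(b)* Multiplying $Z^T(-\partial)w=0$ by the adjugate gives $(\det Z)(-\partial)w=0$. Thus every solution, even a distributional one, is a sum of polynomial multiples of $e^{-zt}$ over the zeros $z$, and the solutions form a finite-dimensional space. Such a sum tends to zero, or is integrable, exactly when only terms with $\operatorname{Re}z>0$ occur.

Transposing (28) shows that $Z^T(-\partial)w=0$ and $\psi=Y^T(-\partial)w$ together are equivalent to $P^T(-\partial)[-\psi;w]=0$, that is, to
$$\dot\psi=-A^T\psi-C^Tw,\qquad B^T\psi=0.\tag{29}$$
This describes $\mathcal W$ in terms of $(A,B,C)$.

*(c)* For $w\in\mathcal W$, the function $\psi=Y^T(-\partial)w$ decays exponentially. Since $AC^\dagger=0$, the function $\tilde x(\theta)=x(t+\theta)-C^\dagger y(t)$ is a trajectory of (1), with $\tilde x(0)=\eta(t)$. It grows at most linearly, because $\eta$ and $\dot y=CA\eta+CBu$ are bounded. By (29), $\partial(\psi^T\tilde x)=-w^TC\tilde x$. Integration gives (5) with $\psi_w=\psi(0)$. ∎

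### B. Proof of Proposition 2

*(a)* Nonnegativity and homogeneity follow directly from (6). If $v_j\to v$, maximizers for the $v_j$ lie in a compact set, and each of their limit points is feasible for $v$. Hence $\limsup S(v_j)\le S(v)$.

*(b)* We have $Z^T(-\partial)(e^{-zt}\omega)=e^{-zt}Z(z)^T\omega=0$. One of $\pm ze^{-zt}\omega$ is feasible in (6), with value $|\omega^Tv|/z$. Under the additional hypothesis, this function spans $\mathcal W$.

*(c)* By (b), a positive real zero implies $S\not\equiv0$. Conversely, suppose $S(v)>0$, and let $f=v^Tw\ge0$ for a maximizer $w$. The Laplace transform $\hat f$ is nonzero, rational, and strictly proper. Its poles are negatives of zeros with positive real part. Let $-z$ be a pole with largest real part. Since $f\ge0$,
$$|\hat f(s-z)|\le\hat f(s-\operatorname{Re}z)\qquad\text{for real }s>0.$$
The left side diverges as $s\downarrow0$. So $-\operatorname{Re}z$ is a pole, and $\operatorname{Re}z$ is a positive real zero. ∎

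### C. Proof of Proposition 3

*1) Generators from filters.* Call a real rational square matrix $\Phi$ a *filter* if its poles have negative real parts, $\Phi(0)=I$, and $[X;U]\Phi$ is strictly proper. Let $g_\Phi$ be the impulse response of $Z\Phi$, so that $\int g_\Phi=I$. Put
$$R_\Phi(\theta)=\int\min\{t,\theta\}\,g_\Phi(t)\,\mathrm dt.$$
Take finitely many filters $\Phi_j$ and a Lipschitz partition of unity $\chi_j$ on $\mathbb B$. By (4), the left sides of
$$\frac1s\bigl([X;U]\Phi_j-[C^\dagger;0]\bigr)=[X_f;U_f](sI-F)^{-1}G_j\tag{30}$$
are stable and strictly proper. They therefore have a joint realization of the displayed form with $F$ Hurwitz. Set $G(v)=\sum_j\chi_j(v)G_jv$.

In (7), the transfer function from $\sigma\chi_j(v_c)v_c$ to $[x_*-C^\dagger q(0);u_*]$ is $[X;U]\Phi_j/s$. The identities $(sI-A)X=BU$ and $AC^\dagger=0$ give property (a). Multiplying the first block of (30) by $C$ gives $C_fe^{Ft}G_j=-\int_t^\infty g_{\Phi_j}$. By (9),
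$$R(\theta,v)=\sum_j\chi_j(v)R_{\Phi_j}(\theta)v.\tag{31}$$

*2) A braking maneuver.* Fix $v\ne0$ and $\rho>S(v)$, and let $\mathcal R=\{-\tau v:\tau\ge0\}$. Choose a smooth $\xi^0$ that equals $tv-Z'(0)v$ near $t=0$ and vanishes for large $t$. Since $Z(\partial)(tv-Z'(0)v)=tv$, the function $y^0=Z(\partial)\xi^0$ equals $tv$ near $0$.

Work in the space $C_0$ of continuous functions $(0,\infty)\to\mathbb R^{n_y}$ that vanish at both ends, with the supremum norm. We claim that the affine set $\mathcal A=y^0+Z(\partial)C_c^\infty$ meets the open convex set
$$\mathcal G=\bigl\{f\in C_0:\sup\nolimits_t\operatorname{dist}(f(t),\mathcal R)<\rho\bigr\}.$$

Suppose it does not. The Hahn–Banach and Riesz theorems give a nonzero finite vector measure $\varpi$ on $(0,\infty)$ with
$$\sup_{f\in\mathcal G}\int f^T\mathrm d\varpi\le\inf_{f\in\mathcal A}\int f^T\mathrm d\varpi.$$
Being bounded below on $\mathcal A$, this functional annihilates $Z(\partial)C_c^\infty$. Thus $Z^T(-\partial)\varpi=0$ in the sense of distributions. By the proof of Proposition 1(b), $\mathrm d\varpi=w\,\mathrm dt$ with $0\ne w\in\mathcal W$.

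The set $\mathcal G$ contains $-\varphi v$ for every nonnegative scalar $\varphi\in C_c^\infty$. The finite upper bound therefore forces $v^Tw\ge0$. The set $\mathcal G$ also contains the open ball of radius $\rho$, so
$$\rho\int|w|\le\int w^Ty^0=\int t\,v^Tw(t)\,\mathrm dt.$$
The equality follows by integration by parts, because $y^0-tv$ is $Z(\partial)$ applied to a function that vanishes near $0$ and is affine for large $t$. Normalizing $w$ gives $S(v)\ge\rho$, a contradiction.

Hence there is $\xi\in\xi^0+C_c^\infty$ such that $y_{\rm b}=Z(\partial)\xi$ belongs to $\mathcal G$.

*3) Realizing the maneuver by a filter.* Take a scalar $\phi_*\in C_c^\infty$ with integral $1$, and set
$$\phi=-\ddot\xi\,\frac{v^T}{|v|^2}+\phi_*\Bigl(I-\frac{vv^T}{|v|^2}\Bigr).$$
Then $\phi\in C_c^\infty$ and $\int\phi=I$. The kernel $g=Z(\partial)\phi$ satisfies $gv=-\ddot y_{\rm b}$, so integration by parts gives
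$$\int\min\{t,\theta\}\,g(t)v\,\mathrm dt=y_{\rm b}(\theta).\tag{32}$$

Fix an integer $k>\deg[X;U]$, and let $\varphi=(1+\partial)^k\phi$. Let $Q_j$ be the entrywise orthogonal projection of $e^t\varphi$ onto the polynomials of degree at most $j$ in $L^2(e^{-t}\mathrm dt)$. Put $\varphi_j=e^{-t}Q_j$. The projection error is orthogonal to constants, so $\int\varphi_j=\int\varphi=I$. Polynomials are dense in $L^2(e^{-t}\mathrm dt)$ [17, Section 5.7], and the Cauchy–Schwarz inequality gives
$$\int(1+t)|\varphi_j-\varphi|\,\mathrm dt\to0.$$

With $\hat\varphi_j$ the Laplace transform of $\varphi_j$, the matrix $\Phi=\hat\varphi_j(s)/(1+s)^k$ is a filter. The difference $g_\Phi-g$ is the convolution of the impulse response of $Z(s)/(1+s)^k$ with $\varphi_j-\varphi$. Convolution with this exponentially decaying kernel is bounded in $L^1((1+t)\mathrm dt)$. By (32), $R_\Phi(\cdot)v\to y_{\rm b}$ uniformly as $j\to\infty$. For large $j$, therefore,
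$$\sup_{\theta\ge0}\operatorname{dist}\bigl(R_\Phi(\theta)v,\mathcal R\bigr)<\rho.$$

*4) Covering all commands.* Apply Steps 2 and 3 with $\rho=\beta(v)$. Since $R_\Phi$ is bounded, each nonzero $v\in\mathbb B$ has a filter $\Phi$ and a finite $\bar\tau$ with
$$\sup_{\theta\ge0}\ \min_{0\le\tau\le\bar\tau}|R_\Phi(\theta)v+\tau v|<\beta(v).\tag{33}$$
For $v=0$, this holds with $\Phi=(1+s)^{-k}I$.

For fixed $\Phi$ and $\bar\tau$, both sides of (33) are continuous in $v$, so the inequality persists on a neighborhood. Choose a finite subcover of $\mathbb B$, a subordinate Lipschitz partition of unity, and the largest of the corresponding $\bar\tau$. The distance to a segment is a convex function. By (31), inequality (33) thus holds throughout $\mathbb B$ with $R(\theta,v)$ in place of $R_\Phi(\theta)v$. Both sides are again continuous in $v$, and compactness gives (10).

*5) Minimum-phase robots.* For a sufficiently large fixed $k$, the matrix $\Phi=Z(s)^{-1}(1+s/\lambda)^{-k}$ is a filter for every $\lambda>0$. Its kernel $g_\Phi$ is $I$ times a probability density with mean $k/\lambda$. Using this single filter in Step 1 gives $\int|C_fe^{Ft}G_1|\mathrm dt=k/\lambda$. Taking $\lambda\ge k/\gamma$ proves (11). ∎

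### D. Proof of Proposition 4

Fix $o\in\mathcal O$, and let $\pi_i=|o-y_i|^2-p_i$. From (13),
$$\partial|o-y_i|^2=a\bigl(|o-y_{i-1}|^2-|o-y_i|^2-|y_{i-1}-y_i|^2\bigr).$$
Subtracting $\dot p_i$ gives $\dot\pi_i=a(\pi_{i-1}-\pi_i)$. Since $\pi_0\ge0$ at all times and $\pi_i(0)\ge0$, induction on $i$ gives $\pi_i\ge0$. Taking the infimum over $o$ proves the claim. ∎

## References

[1] S. Wu, T. Liu, J. Ding, Y. Li, T. Chai, and Z.-P. Jiang, "Safety-critical output-feedback control of mobile robots with finite-range, set-valued obstacle measurements," arXiv:2611.36836, 2026.

[2] A. D. Ames, X. Xu, J. W. Grizzle, and P. Tabuada, "Control barrier function based quadratic programs for safety critical systems," *IEEE Trans. Autom. Control*, vol. 62, 2017.

[3] J. J. Choi et al., "When are safety filters safe? On minimum phase conditions of control barrier functions," arXiv:2508.07684, 2025.

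[4] J. Yoon, H. Hussain, and A. M. Annaswamy, "Feasibility of simultaneous input-output constraints for tracking in a class of LTI systems: Part I," arXiv:2610.02151, 2026.

[5] M. M. Nicotra and E. Garone, "The explicit reference governor: A general framework for the closed-form control of constrained nonlinear systems," *IEEE Control Syst. Mag.*, vol. 38, 2018.

[6] Ö. Arslan and D. E. Koditschek, "Smooth extensions of feedback motion planners via reference governors," in *Proc. IEEE Int. Conf. Robot. Autom.*, 2017.

[7] Z. Li, T. Duong, and N. Atanasov, "Safe robot navigation in cluttered environments using invariant ellipsoids and a reference governor," arXiv:2005.06694, 2020.

[8] A. İşleyen, N. van de Wouw, and Ö. Arslan, "From low to high order motion planners: Safe robot navigation using motion prediction and reference governor," arXiv:2202.12816, 2022.

[9] Ö. Arslan and N. Atanasov, "Control barrier corridors: From safety functions to safe sets," arXiv:2603.06494, 2026.

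[10] S. Kousik et al., "Bridging the gap between safety and real-time performance in receding-horizon trajectory design for mobile robots," arXiv:1809.06746, 2018.

[11] D. Falanga, S. Kim, and D. Scaramuzza, "How fast is too fast? The role of perception latency in high-speed sense and avoid," *IEEE Robot. Autom. Lett.*, vol. 4, 2019.

[12] A. A. Stoorvogel, A. Saberi, and G. Shi, "Properties of recoverable region and semi-global stabilization in recoverable region for linear systems subject to constraints," *Automatica*, vol. 40, pp. 1481–1494, 2004.

[13] R. B. Wenczel and R. D. Hill, "Continuous-time performance limitations for overshoot and related tracking measures," arXiv:1103.4198, 2011.

[14] S. Darbha, "On the synthesis of controllers for continuous time LTI systems that achieve a non-negative impulse response," *Automatica*, vol. 39, 2003.

[15] J. Pratt, J. Carff, S. Drakunov, and A. Goswami, "Capture point: A step toward humanoid push recovery," in *Proc. IEEE-RAS Int. Conf. Humanoid Robots*, 2006.

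[16] T. Kailath, *Linear Systems*. Prentice-Hall, 1980.

[17] G. Szegő, *Orthogonal Polynomials*, 4th ed. American Mathematical Society, 1975.
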